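\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.6in]}{geometry}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bI}{\mathbf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Critical Guidance Strength for Solenoidal Score Errors in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted-solenoidal score error leaves unguided diffusion sampling exact, but classifier-free guidance (CFG) can activate it. We determine the guidance strength at which activation first becomes able to carry the sampler off the data. We represent the conditional and unconditional errors by skew-symmetric stream matrices and let $\eps$ bound the operator norm of their difference. For guidance strength $\gamma>1$ and sampler stochasticity $\lambda$, with $\lambda=0$ for DDIM and $\lambda=1$ for DDPM, the answer is governed by
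\[
a_*=\frac{4\lambda}{(1+\lambda)^2\,\gamma(\gamma-1)\,\eps^2}.
\]
For every order $0<a\le a_*$, the R\'enyi divergence of the guided marginal from the true conditional marginal is at most $(\gamma-1)\log(1/\pi_c)$ plus an initialization term, where $\pi_c$ is the class probability. The bound holds for all data, dimensions and noise levels, and it allows infinite score-matching loss. It is sharp. Constant rotations in the plane make the divergence unbounded at any prescribed order above $\max\{1,a_*\}$. If $a_*<1$, there are data and errors for which both unguided samplers are exact, yet with probability arbitrarily close to one the guided sample converges to a single point of zero data probability while its posterior probability of belonging to the requested class tends to zero. Activation therefore has a discontinuous worst-case phase transition at $a_*=1$. For DDPM it occurs at $\gamma(\gamma-1)\eps^2=1$. Every other level of stochasticity has a lower threshold, and DDIM has no safe range.
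\end{abstract}

\section{Introduction}

Classifier-free guidance (CFG) runs a diffusion sampler with the field $\gamma\hat s^c+(1-\gamma)\hat s^u$, where $\hat s^c$ and $\hat s^u$ estimate the conditional and unconditional scores \cite{ho}. Moderate values of $\gamma>1$ improve agreement with the condition. Large values produce samples that no longer resemble the data.

Much is known when the scores are exact. CFG does not sample the powered product of the two densities \cite{bradley,chidambaram}, and the discrepancy has path-integral and Feynman--Kac representations \cite{jiang,skreta,luo}. For compactly supported data, the stochastic sampler still ends in the conditional support \cite{azangulov}. With inexact scores, Chidambaram et al.\ \cite{chidambaram} give a one-dimensional example in which an error of small $L^2$ norm pushes strongly guided samples out of the support.

The geometry of the error also matters. An error $w$ with $\nabla\cdot(pw)=0$, called \emph{weighted-solenoidal} for $p$, does not change the marginals of the unguided sampler \cite{horvat,khelifa}. The measurements of Khelifa et al.\ \cite{khelifa} indicate that most of the residual error of their trained image models has this form. Luo, Yao and Li \cite{luo} observed that guidance \emph{activates} such errors, because the guided density is neither of the two densities for which they are solenoidal. They derive exact identities for the activated field. They also construct Gaussian mixtures in which activation accounts, as $\gamma\to\infty$, for almost all of the Kullback--Leibler (KL) divergence between learned-score and exact-score CFG. They suggest that activation may explain degradation under strong guidance, and they propose filtering out the solenoidal components.

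\paragraph{Problem of interest}
A departure from exact-score CFG need not be a departure from the data, since it may only move probability between equally valid samples. We ask when activation can produce samples that the data distribution would not produce. Given solenoidal errors of a fixed size, up to which guidance strength is this impossible, and what happens beyond it? A Girsanov comparison with exact-score CFG cannot locate such a threshold. It charges the whole error at every noise level, and its bound can be infinite already at $\gamma=1$, where the sampler is exact.

We measure an error by the size of its skew-symmetric stream matrix. This representation is standard for divergence-free drifts \cite{osada} and for nonreversible samplers \cite{ma}. Our upper bound differentiates a R\'enyi divergence along the dynamics, as in \cite{vempala}. The principle that the size of a perturbation fixes a range of dissipative $L^p$ exponents is familiar from form-bounded drifts \cite{kovalenko} and $p$-ellipticity \cite{carbonaro}. The ingredients specific to this paper are a cancellation that brings CFG within reach of that principle, and a family of data distributions showing that the resulting constant is exact.

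\paragraph{Contributions}
\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{A guarantee for all data.}
We bound the R\'enyi divergence between learned-score CFG and the true conditional law at every order up to $a_*$ (Theorem~\ref{thm:upper}). Only the difference of the two stream matrices enters. When $a_*\ge1$, the output is absolutely continuous with respect to the conditional data.

\item \textbf{The sharp order.}
No bound of this kind holds at an order above $\max\{1,a_*\}$, even for constant rotations of the scores in dimension two (Theorem~\ref{thm:order}).

\item \textbf{Collapse above the critical strength.}
As soon as $a_*<1$, activation can create an atom of mass close to one where the data have none (Theorem~\ref{thm:collapse}). The worst-case KL divergence from the data thus jumps from a finite value to infinity at an explicit guidance strength (Corollary~\ref{cor:transition}).
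\end{itemize}

\section{Preliminaries on guided diffusion}

\subsection{Reference densities and guided sampling}

Let $p_0^c$ and $p_0^u$ be the conditional and unconditional data laws on $\R^d$. We assume only that the condition has probability $\pi_c\in(0,1)$, in the sense that $p_0^u\ge\pi_cp_0^c$. For $b\in\{c,u\}$ and $t>0$, put
\[
p_t^b=p_0^b*\mathcal N(0,2t\bI),\qquad s_t^b=\nabla\log p_t^b,\qquad
P_t(c\mid x)=\pi_c\frac{p_t^c(x)}{p_t^u(x)}.
\]
A schedule $X_t=\alpha_tX_0+\bar\sigma_tZ$ with standard Gaussian $Z$ reduces to this one on dividing by $\alpha_t$ and using $\bar\sigma_t^2/(2\alpha_t^2)$ as time.

Fix a guidance strength $\gamma>1$ and a stochasticity $\lambda\ge0$, and abbreviate
\[
k=1+\lambda,\qquad G=\gamma(\gamma-1).
\]
For a pair of fields $f^c,f^u$, write $f^\gamma=\gamma f^c+(1-\gamma)f^u$. Sampling runs from $t=T$ toward $t=0$. In the elapsed time $\tau=T-t$, the guided sampler is
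\begin{equation}\label{eq:sampler}
\mathrm dY_t=k\,\hat s_t^\gamma(Y_t)\dd\tau+\sqrt{2\lambda}\dd W_\tau,\qquad Y_T\sim\rho_T.
\end{equation}
The case $\lambda=0$ is the probability-flow ODE (DDIM), and $\lambda=1$ is the reverse SDE (DDPM). We denote the density of $Y_t$ by $\hat\rho_t$. As in \cite{luo}, set
\[
H_t=\log\frac{p_t^c}{p_t^u},\qquad R_t=(p_t^c)^\gamma(p_t^u)^{1-\gamma}.
\]
Then $\nabla\log R_t=s_t^\gamma$, and
\begin{equation}\label{eq:envelope}
R_t\le\pi_c^{1-\gamma}p_t^c\le\pi_c^{-\gamma}p_t^u.
\end{equation}

\subsection{Stream matrices}

For a matrix field $A$, let $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$. We call a skew-symmetric field $A_t^b$ a \emph{stream matrix} of the error $w_t^b$ if
\begin{equation}\label{eq:stream}
w_t^b=\frac{\nabla\cdot(p_t^bA_t^b)}{p_t^b}=A_t^bs_t^b+\nabla\cdot A_t^b.
\end{equation}
Skew symmetry gives $\nabla\cdot(p_t^bw_t^b)=0$. Conversely, for $d\ge2$ the Poincar\'e lemma provides a stream matrix for every smooth weighted-solenoidal field, and a compactly supported one if the field is compactly supported.

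Stream matrices are dimensionless and are unaffected by the change of schedule above. Let $J$ be the rotation of the plane by a right angle. The constant matrix $A=\omega J$ turns the score by the angle $\arctan\omega$, so the size of $A$ can be read as an angular error. The solenoidal errors in the dominance theorem and in the Gaussian-mixture experiments of \cite{luo} have bounded stream matrices. In the former they are constant in space, and in the latter they are posterior averages of such matrices.

\subsection{R\'enyi divergences}

For a probability density $\rho$ and a positive integrable function $R$, define
\[
D_a(\rho\|R)=\frac1{a-1}\log\int\rho^aR^{1-a}\quad(a>0,\ a\ne1),\qquad
D_1(\rho\|R)=\int\rho\log\frac\rho R.
\]
This quantity decreases when $R$ increases, and $D_a(\rho\|MR)=D_a(\rho\|R)-\log M$. For probability measures, $D_1=\KL$, the divergence is nondecreasing in $a$, it tends to $D_1$ as $a\uparrow1$, and it is jointly lower semicontinuous under weak convergence \cite{vanerven}.

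We use two elementary inequalities. For $a>1$ write $a'=a/(a-1)$. H\"older's inequality gives, for $f\ge0$,
\begin{equation}\label{eq:holder}
\int f\rho\le\Big(e^{D_a(\rho\|R)}\int f^{a'}R\Big)^{1/a'}.
\end{equation}
For probability measures $\rho,p$ and an event $S$, data processing gives
\begin{equation}\label{eq:binary}
\rho(S)\log\frac1{p(S)}\le\KL(\rho\|p)+\log2.
\end{equation}

The cost of initialization is measured by
\[
\mathcal E_a=D_a(\rho_T\|R_T).
\]
It vanishes under the idealization $\rho_T=p_T^c=p_T^u$. If the data lie in a centered ball of radius $M$ and $\rho_T=\mathcal N(0,2T\bI)$, then
$|\log(R_T/\rho_T)|\le(2\gamma-1)(2M|x|+M^2)/(4T)$. In that case every $\mathcal E_a$ is finite and tends to zero as $T\to\infty$.

\section{Stability up to the critical guidance strength}\label{sec:upper}

\subsection{The activated source as a flux}

\begin{assumption}[Bounded stream mismatch]\label{ass:main}
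For $b\in\{c,u\}$, the estimate is $\hat s_t^b=s_t^b+w_t^b$, where $w_t^b$ has a stream matrix that is smooth on $(0,T]\times\R^d$. The difference $B_t=A_t^c-A_t^u$ satisfies
\[
\|B_t(x)\|_{\mathrm{op}}\le\eps\qquad\text{for all }t,x.
\]
The density $\rho_T$ is smooth and positive, and \eqref{eq:sampler} does not explode at any $t>0$.
\end{assumption}

No bound is placed on the individual matrices or on their derivatives. The errors themselves can therefore be arbitrarily large. The next lemma explains why this does not matter.

\begin{lemma}[Flux form of activation]\label{lem:flux}
Under Assumption~\ref{ass:main},
\begin{equation}\label{eq:flux}
\nabla\cdot(R_tw_t^\gamma)=G\,R_t\,(w_t^c-w_t^u)\cdot\nabla H_t=-G\,\nabla\cdot(R_tB_t\nabla H_t).
\end{equation}
\end{lemma}

The middle expression corresponds to one of the two terms of the activation residual in \cite[Section 5.1]{luo}. The last expression shows that, relative to $R_t$, the guided error moves mass like a field of magnitude at most $G\eps|\nabla H_t|$. The Feynman--Kac formula for exact-score CFG contains the damping term $G|\nabla H_t|^2$. Activation is thus strong only where the damping is strong too.

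\subsection{A R\'enyi bound for learned CFG}

Define the \emph{critical order} and the \emph{critical guidance strength} by
\begin{equation}\label{eq:critical}
a_*=\frac{4\lambda}{(1+\lambda)^2\gamma(\gamma-1)\eps^2},\qquad
\gamma_*=\frac12+\sqrt{\frac14+\frac{4\lambda}{(1+\lambda)^2\eps^2}}.
\end{equation}
Both are infinite if $\lambda>0=\eps$. We have $a_*\ge1$ exactly when $\gamma\le\gamma_*$.

\begin{theorem}[R\'enyi stability]\label{thm:upper}
Let $\lambda>0$ and let Assumption~\ref{ass:main} hold. For every finite $a\in(0,a_*]$ and every $t\in(0,T]$,
\begin{equation}\label{eq:upperR}
D_a(\hat\rho_t\|R_t)\le\mathcal E_a.
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
D_a(\hat\rho_t\|p_t^c)\le\mathcal E_a+(\gamma-1)\log\frac1{\pi_c}.
\end{equation}
\end{theorem}

For exact scores, \eqref{eq:upperR} follows at all orders from the known Feynman--Kac representation. Theorem~\ref{thm:upper} says that solenoidal errors leave the right-hand side unchanged. Their only effect is to limit the order at which the bound is available.

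\begin{remark}[Scope]
(i) The score-matching loss may be infinite. For example, $p_0^c=\delta_0$ in $\R^2$ and $A^c=\eps J$ give $\E_{p_t^c}|w_t^c|^2=\eps^2/t$, which is not integrable at zero.

(ii) A stream matrix shared by the two estimates has $\eps=0$, however large it is, so \eqref{eq:upper} holds at every order and every strength. The solenoidal part of the error in the dominance theorem of \cite{luo} is of this type.

(iii) Gradient errors of a fixed relative size admit no dimension-free bound. If $p_0^c=p_0^u=\mathcal N(0,\bI)$, $\rho_T=p_T^c$ and $\hat s^b=(1+\eps)s^b$, the coordinates of $Y_t$ are independent with the wrong variance. The KL divergence is then proportional to $d$.
\end{remark}

\subsection{Consequences for generated samples}

\begin{corollary}[Fidelity, alignment and additional errors]\label{cor:samples}
In the setting of Theorem~\ref{thm:upper}, let $1\le a\le a_*$ and $\mathcal E_a<\infty$.

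\textit{(i) Absolute continuity.} The laws $\hat\rho_t$ are tight. Every weak limit $\hat\rho_0$ as $t\downarrow0$ satisfies \eqref{eq:upper} with $t=0$. In particular, $\hat\rho_0\ll p_0^c$.

\textit{(ii) Atypical and misclassified samples.} If $a>1$, then for every Borel set $S$ and every $\delta>0$,
\[
\hat\rho_t(S)\le\big(e^{\mathcal E_a}\pi_c^{1-\gamma}p_t^c(S)\big)^{1/a'},\qquad
\mathbb P\big(P_t(c\mid Y_t)\le\delta\pi_c\big)\le\big(e^{\mathcal E_a}\delta^\gamma\big)^{1/a'}.
\]

\textit{(iii) Additional errors.} Let $a>1$. Add arbitrary smooth fields $v_t^b$ to the two estimates, assume that the sampler remains non-explosive, and call its marginals $\tilde\rho_t$. Then
\[
\mathrm{TV}(\tilde\rho_t,\hat\rho_t)^2\le\frac{k^2}{8\lambda}\big(e^{\mathcal E_a}\pi_c^{-\gamma}\big)^{1/a'}
\int_t^T\Big(\gamma\|v_r^c\|_{L^{2a'}(p_r^c)}+(\gamma-1)\|v_r^u\|_{L^{2a'}(p_r^u)}\Big)^2\dd r.
\]
\end{corollary}

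Part (iii) carries the conclusions of (ii) over to general score estimates. The fields $v^b$ can hold the gradient errors together with any part of the solenoidal errors that violates the mismatch bound. They are measured under the training distributions. Proofs for this section are in Appendix~\ref{app:upper}.

\section{Failure beyond the critical guidance strength}\label{sec:lower}

The constant $a_*$ comes from completing a square pointwise. The densities involved obey heat and Fokker--Planck equations, so it is not evident that the worst configuration can persist. We show that it can. All examples are planar and compactly supported, and they satisfy Assumption~\ref{ass:main}. Their score estimates are Lipschitz in space on compact subintervals of $(0,T]$. Each unguided sampler started from $p_T^b$ therefore has exactly the marginals $p_t^b$.

\subsection{Sharpness of the order}

\begin{theorem}[Constant rotations are extremal]\label{thm:order}
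Let $\gamma>1$, $\lambda>0$, $\eps>0$, $\pi_c\in(0,1)$ and $a>\max\{1,a_*\}$. There are compactly supported data on $\R^2$ with class probability $\pi_c$ such that the estimates
\[
\hat s_t^c=\Big(\bI+\frac\eps2J\Big)s_t^c,\qquad \hat s_t^u=\Big(\bI-\frac\eps2J\Big)s_t^u
\]
give, for every $T$ and every smooth positive $\rho_T$,
\[
\lim_{t\downarrow0}D_a(\hat\rho_t\|p_t^u)=\lim_{t\downarrow0}D_a(\hat\rho_t\|p_t^c)=\infty.
\]
\end{theorem}

\subsection{Collapse under supercritical guidance}

A divergence of order above one can be large because of rare trajectories. Once $a_*<1$, the failure occurs with a probability that does not vanish as the noise is removed. Define the collapse event
\[
\mathcal C=\big\{Y_t\to0\ \text{ and }\ P_t(c\mid Y_t)\to0\ \text{ as }t\downarrow0\big\}.
\]

\begin{theorem}[Collapse]\label{thm:collapse}
Let $\lambda\ge0$, $\eps>0$ and $\gamma>\gamma_*$. Each statement below holds for some compactly supported data on $\R^2$ with $p_0^u(\{0\})=0$ and some stream matrices with $\|A_t^b\|_{\mathrm{op}}\le\eps/2$.

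\textit{(i) Any class probability.} For any prescribed $\pi_c\in(0,1)$, the example can be chosen so that, for every $T$ and every smooth positive $\rho_T$,
\[
\mathbb P(\mathcal C)>0\qquad\text{and}\qquad\lim_{t\downarrow0}\KL(\hat\rho_t\|p_t^u)=\infty.
\]

\textit{(ii) Nearly total collapse.} For any $\delta>0$, the example and its class probability $\pi_c>0$ can be chosen so that, for every $T\ge1$ and $\rho_T=\mathcal N(0,2T\bI)$,
\[
\mathbb P(\mathcal C)\ge1-\delta,\qquad \sum_{b\in\{c,u\}}\int_0^T\E_{p_t^b}|w_t^b|^2\dd t\le\delta.
\]
\end{theorem}

Since $D_a(\rho\|p_t^u)\le D_a(\rho\|p_t^c)+\log(1/\pi_c)$, Theorems~\ref{thm:upper} and~\ref{thm:collapse}(i) combine into a dichotomy.

\begin{corollary}[The phase transition]\label{cor:transition}
Fix $\lambda\ge0$, $\eps>0$, $\pi_c\in(0,1)$ and $\gamma>1$. Take the supremum of
$\KL(\hat\rho_t\|p_t^c)-\mathcal E_1$
over all dimensions, all data with class probability $\pi_c$, all $0<t\le T$, and all errors and initializations satisfying Assumption~\ref{ass:main} with $\mathcal E_1<\infty$. The supremum is at most $(\gamma-1)\log(1/\pi_c)$ if $\gamma\le\gamma_*$, and it is infinite if $\gamma>\gamma_*$.
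\end{corollary}

For DDPM with $\eps=0.1$, the transition is at $\gamma_*\approx10.5$. The factor $4\lambda/(1+\lambda)^2$ has its unique maximum at $\lambda=1$, so both removing noise and adding Langevin noise lower the threshold. For DDIM, $\gamma_*=1$ for every $\eps>0$.

\begin{remark}[Nearly total collapse needs a rare class]
Suppose $0<a_*<1$ and $p_0^c(\{0\})=0$. Let $M$ be the right-hand side of \eqref{eq:upper} at $a=a_*$. For a ball $S$ around the origin, Theorem~\ref{thm:upper} and H\"older's inequality give
$e^{-(1-a_*)M}\le p_t^c(S)^{1-a_*}+\hat\rho_t(\R^d\setminus S)^{a_*}$.
Letting $t\downarrow0$ and then shrinking $S$ yields $1-\mathbb P(\mathcal C)\ge e^{-(1/a_*-1)M}$. Thus, when $\lambda>0$, the class probability in Theorem~\ref{thm:collapse}(ii) must depend on $\delta$.
\end{remark}

\paragraph{The mechanism.}
We describe the construction informally here and prove it in Appendix~\ref{app:lower}. Far in the tails of $p_t^b$, the value of $-\log p_t^b$ along a path with velocity $V$ grows at approximately the rate $|s_t^b|^2-V\cdot s_t^b$. When $\gamma>\gamma_*$, one can position two score vectors so that the rotated guidance velocity makes both rates positive and the conditional rate the larger. The sample then becomes less typical of the data and less typical of the class at the same time.

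This configuration persists at all small noise levels if each class lies on a segment ending at the origin, with a density that vanishes rapidly there. The sample approaches the origin at distance of order $t^\beta$ with $\beta<1/2$. The remaining noise, of order $t^{1/2}$, is too weak to release it.

\section{Discussion}

Solenoidal errors can cause degradation under strong guidance, as Luo, Yao and Li proposed. For errors with stream mismatch $\eps$, unbounded KL divergence from the data is possible exactly when $\gamma>\gamma_*$. In our examples, ideal filtering restores the exact scores. For any $\lambda>0$, it turns a collapsed output into one that is absolutely continuous with respect to the conditional data. Theorem~\ref{thm:upper} shows that less than full filtering suffices for this purpose: the two stream matrices need only agree to within order $1/\gamma$.

The threshold is a worst-case statement about continuous-time sampling with constant guidance. Particular data sets may tolerate larger strengths, and the subcritical bound does not say that the output is close to that of exact-score CFG. We have not estimated the stream mismatch of trained networks. Whether the degradation observed in practice begins near $\gamma_*$ remains an empirical question.

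\begin{thebibliography}{99}

\bibitem{azangulov} I.~Azangulov, P.~Potaptchik, Q.~Li, E.~Aamari, G.~Deligiannidis and J.~Rousseau. Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367.

\bibitem{bradley} A.~Bradley and P.~Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

\bibitem{carbonaro} A.~Carbonaro and O.~Dragi\v{c}evi\'c. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem{chidambaram} M.~Chidambaram, K.~Gatmiry, S.~Chen, H.~Lee and J.~Lu. What does guidance do? A fine-grained analysis in a simple setting. \emph{NeurIPS}, 2024.

\bibitem{ho} J.~Ho and T.~Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

\bibitem{horvat} C.~Horvat and J.-P.~Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. \emph{ICLR}, 2024.

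\bibitem{jiang} E.~Jiang and Z.~Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.

\bibitem{khelifa} N.~B.~Khelifa, R.~E.~Turner and R.~Venkataramanan. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179.

\bibitem{kovalenko} V.~F.~Kovalenko and Yu.~A.~Semenov. $C_0$-semigroups in $L^p(\R^d)$ and $\hat C(\R^d)$ spaces generated by the differential expression $\Delta+b\cdot\nabla$. \emph{Theory Probab. Appl.} 35, 1990.

\bibitem{luo} P.~Luo, Y.~Yao and B.~Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451.

\bibitem{ma} Y.-A.~Ma, T.~Chen and E.~B.~Fox. A complete recipe for stochastic gradient MCMC. \emph{NeurIPS}, 2015.

\bibitem{osada} H.~Osada. Diffusion processes with generators of generalized divergence form. \emph{J. Math. Kyoto Univ.} 27, 1987.

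\bibitem{skreta} M.~Skreta et al. Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts. \emph{ICML}, 2025.

\bibitem{vanerven} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{vempala} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We omit time subscripts where possible and write $\eta=\nabla H=s^c-s^u$.

\subsection{Proof of Lemma~\ref{lem:flux}}

\begin{proof}
We have $R/p^c=e^{(\gamma-1)H}$ and $R/p^u=e^{\gamma H}$. Since $\nabla\cdot(p^bw^b)=0$,
\[
\nabla\cdot(Rw^c)=(\gamma-1)R\,w^c\cdot\eta,\qquad \nabla\cdot(Rw^u)=\gamma R\,w^u\cdot\eta.
\]
Combining these with weights $\gamma$ and $1-\gamma$ gives the first equality. For the second, sum over repeated indices:
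\[
R\,w^b\cdot\eta=\frac R{p^b}\,\partial_iH\,\partial_j(p^bA^b_{ij})
=\partial_j\big(RA^b_{ij}\partial_iH\big)-p^bA^b_{ij}\,\partial_j\Big(\frac R{p^b}\partial_iH\Big).
\]
The field $(R/p^b)\nabla H$ is a gradient because $R/p^b$ is a function of $H$. Its Jacobian is symmetric, so the last term vanishes. Hence $R\,w^b\cdot\eta=-\nabla\cdot(RA^b\eta)$. Subtract the identities for $b=c$ and $b=u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix $t_0\in(0,T)$ and work on $[t_0,T]$. Assume $a\ne1$ until the last step.

\textit{Step 1: The exact scores grow at most linearly.}
Choose $M$ with $p_0^b(|y|\le M)\ge1/2$. Then
\[
m(x):=\int e^{-|x-y|^2/(4t)}p_0^b(\mathrm dy)\ge\tfrac12e^{-(|x|+M)^2/(4t)}.
\]
Under the posterior law of $y$ given $x$, the mean of $(y-x)/(2t)$ is $s^b(x)$ and the mean of $e^{|x-y|^2/(4t)}$ is $1/m(x)$. Jensen's inequality gives $t|s^b(x)|^2\le-\log m(x)$. Thus $|s^b(x)|\le C(1+|x|)$ on $[t_0,T]$.

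\textit{Step 2: A pointwise dissipation identity.}
The heat equation gives $\partial_\tau\log p^b=-\nabla\cdot s^b-|s^b|^2$. Also,
$\gamma|s^c|^2+(1-\gamma)|s^u|^2=|s^\gamma|^2-G|\eta|^2$. Therefore
\begin{equation}\label{eq:Req}
\partial_\tau R=-\Delta R+G|\eta|^2R.
\end{equation}
The guided density solves $\partial_\tau\hat\rho=\lambda\Delta\hat\rho-k\nabla\cdot(\hat\rho\,\hat s^\gamma)$. Substituting $\hat\rho=Rr$ and using $Rs^\gamma=\nabla R$ gives
\[
R\,\partial_\tau r=\lambda\nabla\cdot(R\nabla r)-\nabla R\cdot\nabla r-G|\eta|^2Rr-k\nabla\cdot(Rr\,w^\gamma).
\]
Put $\Phi=Rr^a$ and $\zeta=\nabla\log r$. The last two equations imply
\begin{align*}
\partial_\tau\Phi={}&\nabla\cdot\big(\Phi\,[\lambda a\zeta-s^\gamma-kw^\gamma]\big)
-(a-1)\Phi\big(\lambda a|\zeta|^2+G|\eta|^2\big)\\
&-k(a-1)\,r^a\,\nabla\cdot(Rw^\gamma).
\end{align*}
By Lemma~\ref{lem:flux},
$-r^a\nabla\cdot(Rw^\gamma)=G\nabla\cdot(\Phi B\eta)-aG\,\Phi\,\zeta\cdot B\eta$.
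We obtain
\begin{equation}\label{eq:dissipation}
\frac{\partial_\tau\Phi+\nabla\cdot\mathcal F}{a-1}=-\Phi\,Q,
\end{equation}
where
\[
\mathcal F=\Phi\big[s^\gamma+kw^\gamma-\lambda a\zeta-kG(a-1)B\eta\big],\qquad
Q=\lambda a|\zeta|^2+akG\,\zeta\cdot B\eta+G|\eta|^2.
\]
Completing the square gives
\[
Q=\lambda a\Big|\zeta+\frac{kG}{2\lambda}B\eta\Big|^2+G|\eta|^2-\frac{ak^2G^2}{4\lambda}|B\eta|^2
\ge G\Big(1-\frac a{a_*}\Big)|\eta|^2\ge0.
\]

\textit{Step 3: Integration in the compactly supported case.}
Suppose that both stream matrices vanish outside a fixed ball, and let the starting density be smooth and compactly supported. The drift is smooth with linear growth. Hence $\hat\rho$ is smooth and positive for $t<T$ and continuous up to $T$. By \eqref{eq:Req} and Lemma~\ref{lem:flux},
\[
\partial_\tau R-\lambda\Delta R+k\nabla\cdot(R\,\hat s^\gamma)
=GR\big(|\eta|^2+k(w^c-w^u)\cdot\eta\big)\ge-CR.
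\]
For large $M$, the function $Me^{C\tau}R$ is thus a supersolution of the Fokker--Planck equation that dominates $\rho_T$. By the parabolic maximum principle, it dominates the density of the sampler killed on leaving any large ball. Letting the ball grow gives $\hat\rho\le Me^{C\tau}R$. With \eqref{eq:envelope}, this yields $\Phi\le Cp^c$ on $[t_0,T]$.

Let $\chi_n(x)=\chi(x/n)$, where $0\le\chi\le1$ is smooth, equals one on $\{|x|\le1\}$ and vanishes on $\{|x|\ge2\}$. For large $n$, on the support of $\nabla\chi_n$ we have $\mathcal F=\Phi(s^\gamma-\lambda a\zeta)$ and $Q\ge\lambda a|\zeta|^2$. By Step 1, $|\nabla\chi_n||s^\gamma|\le C$. Multiply \eqref{eq:dissipation} by $\chi_n^2$, integrate, and absorb the term linear in $\zeta$ by Young's inequality:
\[
\frac1{a-1}\frac{\mathrm d}{\mathrm d\tau}\int\chi_n^2\Phi
=\frac2{a-1}\int\chi_n\nabla\chi_n\cdot\mathcal F-\int\chi_n^2\Phi Q
\le C\int_{|x|\ge n}\Phi.
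\]
The constant does not depend on $n$. Integrating in time and letting $n\to\infty$ shows that $(a-1)^{-1}\int\Phi$ never exceeds its value at $T$. For either sign of $a-1$, this is \eqref{eq:upperR}.

\textit{Step 4: Removing the support restrictions.}
In general, replace $A^b$ by $\chi_nA^b$ and $\rho_T$ by $\chi_n\rho_T/\int\chi_n\rho_T$. The mismatch bound is preserved, so Step 3 applies to the resulting marginals $\hat\rho_t^{(n)}$. The modified drift equals the original one on $\{|x|<n\}$. Non-explosion therefore gives $\hat\rho_t^{(n)}\to\hat\rho_t$ in $L^1$.

We may assume $\mathcal E_a<\infty$. The initial divergences then tend to $\mathcal E_a$ by dominated convergence. For $a>1$, Fatou's lemma along an almost everywhere convergent subsequence gives \eqref{eq:upperR}. For $a<1$, use
\[
\int\big|(\hat\rho_t^{(n)})^a-\hat\rho_t^{\,a}\big|R_t^{1-a}
\le\|\hat\rho_t^{(n)}-\hat\rho_t\|_{L^1}^a\|R_t\|_{L^1}^{1-a}\longrightarrow0.
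\]
If $a=1\le a_*$, let the order increase to one on both sides. Finally, \eqref{eq:upper} follows from \eqref{eq:upperR} and \eqref{eq:envelope}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:samples}}

\begin{proof}
(i) The laws $p_t^c$ are tight and converge weakly to $p_0^c$. Theorem~\ref{thm:upper} bounds $\KL(\hat\rho_t\|p_t^c)$ uniformly, so \eqref{eq:binary} gives tightness of $\hat\rho_t$. Lower semicontinuity passes \eqref{eq:upper} to the limit. A finite divergence of order at least one implies absolute continuity.

(ii) Apply \eqref{eq:holder} and \eqref{eq:upperR} to indicator functions. For the first bound use \eqref{eq:envelope}. For the second, note that $R_t\le\delta^\gamma p_t^u$ wherever $P_t(c\mid x)\le\delta\pi_c$.

(iii) Girsanov's theorem and Pinsker's inequality give
\[
\mathrm{TV}(\tilde\rho_t,\hat\rho_t)^2\le\frac{k^2}{8\lambda}\int_t^T\E_{\hat\rho_r}|v_r^\gamma|^2\dd r.
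\]
By \eqref{eq:holder}, \eqref{eq:upperR} and \eqref{eq:envelope},
$\E_{\hat\rho_r}|v_r^b|^2\le(e^{\mathcal E_a}\pi_c^{-\gamma})^{1/a'}\|v_r^b\|^2_{L^{2a'}(p_r^b)}$.
The triangle inequality in $L^2(\hat\rho_r)$ completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Throughout, $d=2$ and $J(x_1,x_2)=(-x_2,x_1)$. We first choose score vectors, then build data that realize them at all small noise levels, and finally keep the sampler near the resulting trajectory.

\subsection{Extremal score vectors}

Given $\omega>0$ and $\sigma_c,\sigma_u,\xi\in\R^2$, define
\begin{equation}\label{eq:rates}
V=k\big[\gamma(\bI+\omega J)\sigma_c-(\gamma-1)(\bI-\omega J)\sigma_u\big]+\xi,\qquad
g_b=|\sigma_b|^2-V\cdot\sigma_b.
\end{equation}
The vector $\xi$ will be an extra drift supplied by the sampling noise.

\begin{lemma}\label{lem:vectors}
Let $\alpha=\lambda/(k^2G\omega^2)$.

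\textit{(i)} If $\alpha<1$, there are linearly independent $\sigma_c,\sigma_u$ such that $g_c>g_u>0$ with $\xi=0$.

\textit{(ii)} If $\lambda>0$ and $a>\max\{1,\alpha\}$, there are linearly independent $\sigma_c,\sigma_u$ and a vector $\xi$ such that $g_c>g_u>a'|\xi|^2/(4\lambda)$.
\end{lemma}

\begin{proof}
Take $\sigma_c=(1-\gamma,x)$, $\sigma_u=(-\gamma,x)$ and $\xi=(0,-y)$, with $x>0$. The first two vectors are linearly independent. Direct computation gives
\[
V=\big(-k\omega(2\gamma-1)x,\ kx-2k\omega G-y\big),\qquad
g_c-g_u=(2\gamma-1)(k\omega x-1).
\]
At $x=1/(k\omega)$ we have $\lambda x^2=\alpha G$ and
\[
g_u=G-\lambda x^2+xy=G(1-\alpha)+xy.
\]
In case (i), take $y=0$, so that $g_u>0$. In case (ii), take $y=2\lambda x/a'$, so that
\[
g_u-\frac{a'y^2}{4\lambda}=G\Big(1-\frac\alpha a\Big)>0.
\]
Increasing $x$ slightly preserves the strict inequality and gives $g_c>g_u$.
\end{proof}

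\subsection{Data on two segments}

Fix vectors from Lemma~\ref{lem:vectors}. Choose $\beta\in(0,1/2)$ with $g_b>(1-2\beta)|\sigma_b|^2$ for both $b$, and put
\[
\nu=\frac{1-2\beta}\beta,\qquad z_0=-\frac V\beta,\qquad y_b=z_0+2\sigma_b.
\]
Then $\sigma_b\cdot y_b=\big(g_b-(1-2\beta)|\sigma_b|^2\big)/\beta>0$. In particular $y_b\ne0$, and we may define
\[
n_b=\frac{y_b}{|y_b|},\qquad \Lambda_b=\frac{|y_b|^\nu\,\sigma_b\cdot y_b}\nu>0,\qquad
\Psi_b(r,z)=\Lambda_br^{-\nu}+\frac{|z-rn_b|^2}4\quad(r>0).
\]
The function $\Psi_b(\cdot,z)$ tends to infinity at both ends of $(0,\infty)$, and $\partial_r^2\Psi_b\ge1/2$. It has a unique minimizer $r_b(z)$, which is smooth in $z$. Set
\[
U_b(z)=\Psi_b(r_b(z),z),\qquad \sigma_b(z)=\frac{r_b(z)n_b-z}2.
\]
The choice of $\Lambda_b$ gives $\partial_r\Psi_b(|y_b|,z_0)=0$. Hence $r_b(z_0)=|y_b|$, and
\begin{equation}\label{eq:center}
\sigma_b(z_0)=\sigma_b,\qquad
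U_b(z_0)=\frac{\sigma_b\cdot y_b}\nu+|\sigma_b|^2=\frac{g_b}{1-2\beta}.
\end{equation}
Fix $c_0>0$ and a closed disc $K_0$ centered at $z_0$ on which
\begin{equation}\label{eq:gap}
U_u\ge2c_0,\qquad U_c-U_u\ge2c_0.
\end{equation}
Let $\ell=2\max\{r_b(z):z\in K_0,\ b\in\{c,u\}\}$.

We introduce a parameter $\hbar\in(0,1]$, which equals one except in the proof of Theorem~\ref{thm:collapse}(ii). From now on time is measured in units of $\hbar$: the symbol $t$ refers to the noise time $\hbar t$. With $S_t^b=\hbar s_{\hbar t}^b$, the sampler becomes
\begin{equation}\label{eq:rescaled}
\mathrm dY_t=k\hat S_t^\gamma(Y_t)\dd\tau+\sqrt{2\lambda\hbar}\dd W_\tau,\qquad
\hat S_t^b=(\bI+A_t^b)S_t^b+\hbar\nabla\cdot A_t^b.
\end{equation}
Let $m_b$ be the image of the measure $\exp(-\Lambda_br^{-\nu}/\hbar)\dd r$ on $(0,\ell]$ under $r\mapsto rn_b$. Define
\[
F_b(t,x)=\int e^{-|x-y|^2/(4\hbar t)}m_b(\mathrm dy),\qquad
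\Sigma_b=\hbar\nabla\log F_b,\qquad N=\frac{t^{2\beta-1}}\hbar.
\]

\begin{lemma}[Self-similar asymptotics]\label{lem:laplace}
As $N\to\infty$, uniformly over $z\in K_0$, $t\le2$ and $\hbar\le1$,
\[
-\frac1N\log F_b(t,t^\beta z)\to U_b(z),\qquad t^{1-\beta}\Sigma_b(t,t^\beta z)\to\sigma_b(z).
\]
\end{lemma}

\begin{proof}
Since $\beta\nu=1-2\beta$, the substitution $r\mapsto t^\beta r$ gives
\[
F_b(t,t^\beta z)=t^\beta\int_0^{\ell t^{-\beta}}e^{-N\Psi_b(r,z)}\dd r,\qquad
t^{1-\beta}\Sigma_b(t,t^\beta z)=\frac{\bar r\,n_b-z}2,
\]
where $\bar r$ is the mean of $r$ under the normalized integrand. The minimizer $r_b(z)$ stays a fixed distance from both endpoints. The derivative $\partial_r^2\Psi_b$ is at least $1/2$ everywhere and is uniformly bounded near the minimizer. Gaussian upper and lower bounds show that the integral is comparable to $N^{-1/2}e^{-NU_b(z)}$ and that $|\bar r-r_b(z)|\le CN^{-1/2}$. Finally, $t\le2$ and $t^{2\beta-1}\le N$ imply $|\log t|=O(\log N)$.
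\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Let $K$ be the closed disc of radius $\varrho$ centered at $z_0$. Suppose that
$\mathrm dY_t=f_t(Y_t)\dd\tau+\sqrt{2\lambda\hbar}\dd W_\tau$ for $t\le t_1$, and that $Z_t=t^{-\beta}Y_t$ satisfies $|Z_{t_1}-z_0|\le\varrho/4$. Outside an event of probability at most $C(\lambda,\beta,\varrho)\,\hbar\,t_1^{1-2\beta}$, we have $|Z_t-z_0|\le3\varrho/4$ for as long as
\begin{equation}\label{eq:trap}
\big|t^{1-\beta}f_t(t^\beta z)+\beta z+(z-z_0)\big|\le\varrho/4
\end{equation}
has held along the path $z=Z_t$. In particular, if \eqref{eq:trap} holds on $(0,t_1]\times K$, then outside that event $Y_t\in t^\beta K$ for all $t\le t_1$.
\end{lemma}

\begin{proof}
In the clock $\varsigma=\log(t_1/t)$,
\[
\mathrm dZ=\big(\beta Z+t^{1-\beta}f_t(t^\beta Z)\big)\dd\varsigma+\mathrm dM,\qquad
\mathrm dM=\sqrt{2\lambda\hbar}\,t^{-\beta}\dd W_\tau.
\]
The martingale $M$ starts at zero and has $\E|M_\infty|^2=4\lambda\hbar\,t_1^{1-2\beta}/(1-2\beta)$. By Doob's inequality, $\sup|M|\le\varrho/8$ outside an event of the stated probability. Under \eqref{eq:trap}, the drift is $-(Z-z_0)$ up to an error of at most $\varrho/4$. Integration by parts gives $|\int_0^\varsigma e^{\varsigma'-\varsigma}\dd M_{\varsigma'}|\le2\sup|M|$. Variation of constants now bounds $|Z-z_0|$ by $\varrho/4+\varrho/4+\varrho/4$.
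\end{proof}

For scalars $\omega_c,\omega_u$, define the limiting velocity
\[
\mathcal V(z;\omega_c,\omega_u)=k\big[\gamma(\bI+\omega_cJ)\sigma_c(z)-(\gamma-1)(\bI+\omega_uJ)\sigma_u(z)\big].
\]
Equations \eqref{eq:rates} and \eqref{eq:center} give
\begin{equation}\label{eq:balance}
\mathcal V(z_0;\omega,-\omega)+\xi=V=-\beta z_0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Take $\omega=\eps/2$, so that $\alpha=a_*$, and use Lemma~\ref{lem:vectors}(ii). Set $\hbar=1$ and
\begin{equation}\label{eq:data}
p_0^c=\frac{m_c}{m_c(\R^2)},\qquad p_0^u=\pi_cp_0^c+(1-\pi_c)\frac{m_u}{m_u(\R^2)}.
\end{equation}
The score of a mixture is the posterior average of the component scores. Lemma~\ref{lem:laplace} and \eqref{eq:gap} therefore give, uniformly on $K_0$ as $t\downarrow0$,
\begin{equation}\label{eq:asymptotics}
P_t(c\mid t^\beta z)\le e^{-c_0N},\qquad
p_t^u(t^\beta z)=e^{-N(U_u(z)+o(1))},\qquad
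t^{1-\beta}s_t^b(t^\beta z)\to\sigma_b(z).
\end{equation}

Put $\xi(z)=-\beta z-(z-z_0)-\mathcal V(z;\omega,-\omega)$. By \eqref{eq:balance}, $\xi(z_0)=\xi$. Multiply this field by a smooth cutoff that equals one on a small closed disc $K\subset K_0$ centered at $z_0$ and vanishes outside the disc of twice the radius. Keep the notation $\xi(z)$, and set
\[
\Xi=\frac{\sup_z|\xi(z)|^2}{4\lambda(1-2\beta)}.
\]
By Lemma~\ref{lem:vectors}(ii) and \eqref{eq:center}, we can choose the radius $\varrho$ of $K$ and a number $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:margin}
\min_KU_u>\frac{a'\,\Xi}{1-\delta}.
\end{equation}

Fix a small $t_1<T$ and a starting point with $|t_1^{-\beta}Y_{t_1}-z_0|\le\varrho/4$. Let $\mathbb P$ be the law of the sampler from this point. Let $\mathbb Q$ be the law after adding the drift $t^{\beta-1}\xi(t^{-\beta}Y_t)$. By \eqref{eq:asymptotics}, the total drift under $\mathbb Q$ satisfies \eqref{eq:trap} on $(0,t_1]\times K$ if $t_1$ is small enough. Decreasing $t_1$ further, Lemma~\ref{lem:trap} gives $\mathbb Q(Y_t\in t^\beta K)\ge1-\delta$ for all $t\le t_1$. On $[t,t_1]$, Girsanov's theorem gives
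\[
\KL(\mathbb Q\|\mathbb P)\le\frac{\sup|\xi|^2}{4\lambda}\int_t^{t_1}r^{2\beta-2}\dd r\le\Xi N.
\]
By \eqref{eq:binary}, $\mathbb P(Y_t\in t^\beta K)\ge\exp\big(-(\Xi N+\log2)/(1-\delta)\big)$, uniformly in the starting point. Since $\hat\rho_{t_1}$ is positive,
\[
\log\hat\rho_t(t^\beta K)\ge-\frac{\Xi N}{1-\delta}-C.
\]
Apply \eqref{eq:holder} to the indicator of $t^\beta K$ and use \eqref{eq:asymptotics}:
\[
D_a(\hat\rho_t\|p_t^u)\ge a'\log\hat\rho_t(t^\beta K)-\log p_t^u(t^\beta K)
\ge N\Big(\min_KU_u-\frac{a'\,\Xi}{1-\delta}-o(1)\Big).
\]
This tends to infinity by \eqref{eq:margin}. The statement for $p_t^c$ follows from $p_t^u\ge\pi_cp_t^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}(i)}

\begin{proof}
Since $a_*<1$, there is $\omega\in(0,\eps/2)$ with $\alpha<1$. Use Lemma~\ref{lem:vectors}(i), so that $\xi=0$. The equation
\begin{equation}\label{eq:feedback}
\mathcal V\big(z;\omega_c(z),\omega_u(z)\big)=-\beta z-(z-z_0)
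\end{equation}
is a linear system for $\omega_c(z),\omega_u(z)$. Its columns are $k\gamma J\sigma_c(z)$ and $-k(\gamma-1)J\sigma_u(z)$, which are independent near $z_0$. It has a smooth solution there, equal to $(\omega,-\omega)$ at $z_0$ by \eqref{eq:balance}. After multiplication by a cutoff, we obtain smooth functions supported in $K_0$, bounded in absolute value by $\eps/2$, that solve \eqref{eq:feedback} on a closed disc $K$ of radius $\varrho>0$ centered at $z_0$. Define
\begin{equation}\label{eq:matrices}
A_t^b(x)=\omega_b(t^{-\beta}x)\,J.
\end{equation}
The derivative term in \eqref{eq:rescaled} is of lower order, because
\begin{equation}\label{eq:lowerorder}
t^{1-\beta}\,\hbar\,(\nabla\cdot A_t^b)(t^\beta z)=N^{-1}J\nabla\omega_b(z).
\end{equation}

Take $\hbar=1$ and the data \eqref{eq:data}, which have no atoms. By \eqref{eq:asymptotics}, \eqref{eq:feedback} and \eqref{eq:lowerorder}, the drift of the sampler satisfies \eqref{eq:trap} on $(0,t_1]\times K$ for small $t_1$. The density $\hat\rho_{t_1}$ is positive. For $\lambda=0$, this holds because the flow is a diffeomorphism and $\rho_T>0$. By Lemma~\ref{lem:trap}, for small $t_1$ the event
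\[
\{Y_t\in t^\beta K\text{ for all }t\le t_1\}
\]
has positive probability. By \eqref{eq:asymptotics}, it is contained in $\mathcal C$, and $p_t^u(t^\beta K)\to0$. Inequality \eqref{eq:binary} then gives $\KL(\hat\rho_t\|p_t^u)\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}(ii)}

\begin{proof}
Keep $\omega_b$, $K$ and $\varrho$ from part (i). We add a distant atom to each class. At high noise, exact guidance between these atoms brings almost every sample to $z_0$. Near $t=1$ the segments take over, and the sample is then inside the trap.

We first fix a large $L$ and then let $\hbar\to0$. Constants $C$ and $O(\cdot)$ do not depend on $L$, $\hbar$ or $T$. The notation $o(1)$ refers to $\hbar\to0$ at fixed $L$, uniformly in $T\ge1$, and is understood in probability for random terms. In the rescaled time, sampling starts at $T'=T/\hbar$.

\textit{Step 1: The data and the errors.}
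Fix a unit vector $e$ and put
\begin{gather*}
L_c=(\gamma-1)L,\qquad L_u=\gamma L,\qquad x_b=z_0-L_be,\\
t_-=1-L^{-3/2},\qquad t_u=1,\qquad t_c=1+L^{-3/2},\qquad t_+=1+2L^{-3/2}.
\end{gather*}
Then $\gamma x_c+(1-\gamma)x_u=z_0$. With $\kappa_b=L_b^2/(4t_b)$, let $q^b$ be the probability measure proportional to $\delta_{x_b}+e^{-\kappa_b/\hbar}m_b$. Its normalizing constant lies in $[1,1+\ell]$. Define
\[
p_0^c=q^c,\qquad p_0^u=\pi_cq^c+(1-\pi_c)q^u,\qquad \pi_c=e^{-L^3/\hbar}.
\]
For large $L$ there is no atom at the origin. Use the matrices \eqref{eq:matrices} multiplied by a smooth function of time with values in $[0,1]$, equal to one for $t\le t_-$ and zero for $t\ge t_+$.

Let $\theta_b(t,x)$ be the posterior probability of the atom $x_b$ under the prior $q^b$, and let $P(t,x)$ be the posterior probability of class $c$. The rescaled scores are
\begin{equation}\label{eq:mixturescores}
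S^c=\bar S^c,\qquad S^u=\bar S^u+P\,(\bar S^c-\bar S^u),\qquad
\bar S^b=\theta_b\frac{x_b-x}{2t}+(1-\theta_b)\Sigma_b.
\end{equation}
The odds against the atom are
\begin{equation}\label{eq:odds}
\frac{1-\theta_b}{\theta_b}=e^{-\kappa_b/\hbar}\,F_b(t,x)\,e^{|x-x_b|^2/(4\hbar t)}.
\end{equation}

\textit{Step 2: High noise.}
Consider the region $t\ge t_+$, $|x-z_0|\le t/L$. For $y$ on either segment,
\[
|x-x_b|^2-|x-y|^2\le L_b^2+CL|x-z_0|.
\]
Hence, for large $L$,
\[
\hbar\log\frac{1-\theta_b}{\theta_b}\le\frac{L_b^2}4\Big(\frac1{t_+}-\frac1{t_b}\Big)+C\le-\frac{\sqrt L}C+C\le-1.
\]
Any two points $y,y'$ of the data support satisfy $\big||x-y|^2-|x-y'|^2\big|\le CL(L+|x-z_0|)$. The likelihood ratio of the two classes is therefore at most $e^{CL^2/\hbar}$, and $P\le e^{-1/\hbar}$ by the choice of $\pi_c$. By \eqref{eq:mixturescores}, the drift in this region is
\[
\frac{k(z_0-x)}{2t}+O\Big(\frac{Le^{-1/\hbar}}t\Big).
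\]
Until the path leaves the region, variation of constants gives
\[
Y_t-z_0=(t/T')^{k/2}(Y_{T'}-z_0)+O(Le^{-1/\hbar})+\mathcal M_t,\qquad
\mathcal M_t=\sqrt{2\lambda\hbar}\;t^{k/2}\int_t^{T'}r^{-k/2}\dd W.
\]
Here $Y_{T'}=\sqrt{2\hbar T'}\,\Gamma$ with $\Gamma$ standard Gaussian. Since $k\ge1$ and $T'\ge1/\hbar$, the first term has norm at most $\sqrt{\hbar t}\,(|z_0|+\sqrt2|\Gamma|)$. The noise term vanishes if $\lambda=0$. If $\lambda>0$, Doob's inequality gives, for $j\ge0$,
\[
\E\sup_{t\in[2^j,2^{j+1}],\ t\le T'}\frac{|\mathcal M_t|^2}{t^2}\le C\hbar\,2^{j(k-2)}2^{-j\lambda}=C\hbar\,2^{-j}.
\]
These bounds are summable. Each of the three terms, divided by $t$, is thus $o(1)$ uniformly on $[t_+,T']$. With probability $1-o(1)$, the path starts in the region and stays there until $t_+$, and $Y_{t_+}=z_0+o(1)$.

\textit{Step 3: Transfer from the atoms to the segments.}
Put $h=e\cdot(x-z_0)$. For $t\le2$ and $x$ in a fixed bounded set, $|\hbar t\log F_b|\le C$. Indeed, $F_b\le\ell$, and a lower bound follows by restricting its integral to $r\in[\ell/2,\ell]$. Equation~\eqref{eq:odds} gives
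\begin{equation}\label{eq:psi}
\psi_b:=\frac{2\hbar t}{L_b}\log\frac{1-\theta_b}{\theta_b}
=h+\frac{L_b}2\Big(1-\frac t{t_b}\Big)+O(1/L).
\end{equation}

For $t\in[t_-,t_+]$ and $|x-z_0|\le1$, we again have $P\le e^{-1/\hbar}$, and the drift has norm at most $CL$. The interval has length $3L^{-3/2}$, so throughout it
\begin{equation}\label{eq:near}
|Y_t-z_0|\le CL^{-1/2}+o(1).
\end{equation}
The terms of order $L$ in $\bar S^b$ are multiples of $e$, and $e\cdot Je=0$. For small $\hbar$, the component of the drift along $e$ is therefore
\begin{equation}\label{eq:hdrift}
\frac{kGL}{2t}(\theta_u-\theta_c)+O(1).
\end{equation}
We claim that this is at least $-C$ whenever $h\ge-1/L$. By \eqref{eq:psi},
\begin{align*}
\psi_c&\ge\tfrac12(\gamma-1)L^{-1/2}-C/L&&\text{if }t\in[t_-,1]\text{ and }h\ge-1/L,\\
\psi_c-\psi_u&\ge\tfrac12(\gamma-1)L^{-1/2}-C/L&&\text{if }t\in[1,t_+].
\end{align*}
For large $L$, in both cases $\psi_c\ge1/L$ or $\psi_u\le-1/L$. The first alternative gives $\theta_c=o(1)$, and the second gives $\theta_u=1-o(1)$. Either way $\theta_u-\theta_c\ge-o(1)$, and the claim follows from \eqref{eq:hdrift}.

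The process $h_t=e\cdot(Y_t-z_0)$ starts at $o(1)$, and the noise accumulated on the interval is $o(1)$. Until it reaches $-1/L$, it is therefore at least $-CL^{-3/2}-o(1)$. Together with \eqref{eq:near}, this shows that for large $L$, with probability $1-o(1)$,
\begin{equation}\label{eq:entry}
h_{t_-}\ge-\frac1{2L},\qquad |t_-^{-\beta}Y_{t_-}-z_0|\le\frac\varrho4.
\end{equation}

\textit{Step 4: Low noise.}
Let $C_1=\beta^{-1}\big(\max_{z\in K}|\beta z+z-z_0|+\varrho/4\big)$, which does not depend on $L$. Consider the region
\[
\mathcal R=\big\{(t,x):t\le t_-,\ x\in t^\beta K,\ h\ge-1/L-C_1(1-t)\big\}.
\]
Here $1-t/t_b\ge1-t\ge L^{-3/2}$. For large $L$, \eqref{eq:psi} gives $\psi_b\ge L^{-1/2}/C$, and hence $\theta_b\le e^{-1/(\hbar t)}$. The atom contributes at most $CLt^{-\beta}e^{-1/(\hbar t)}=o(1)$ to $t^{1-\beta}\bar S^b$. Since $N\ge1/\hbar$, Lemma~\ref{lem:laplace} applies uniformly on $\mathcal R$. With \eqref{eq:gap}, it gives for small $\hbar$
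\begin{equation}\label{eq:posterior}
P\le C\,e^{(\kappa_u-L^3)/\hbar}\,\frac{F_c}{F_u}\le e^{-c_0N}.
\end{equation}
By \eqref{eq:mixturescores}, $t^{1-\beta}S_t^b(t^\beta z)=\sigma_b(z)+o(1)$ uniformly on $\mathcal R$. Equations \eqref{eq:feedback} and \eqref{eq:lowerorder} now show that the drift satisfies \eqref{eq:trap} on $\mathcal R$. In particular, its norm is at most $\beta C_1t^{\beta-1}$.

Start from \eqref{eq:entry} and stop the path on reaching the spatial boundary of $\mathcal R$. With probability $1-o(1)$, Lemma~\ref{lem:trap} keeps $t^{-\beta}Y_t$ within $3\varrho/4$ of $z_0$ up to that time. The drift bound and $1-t^\beta\le1-t$ give, uniformly in $t$,
\[
h_t\ge-\frac1{2L}-C_1(1-t)-o(1).
\]
Neither part of the boundary can be reached. With probability $1-o(1)$, the path therefore stays in $\mathcal R$ for all $t\le t_-$. On this event $Y_t\to0$, and $P(t,Y_t)\to0$ by \eqref{eq:posterior}. Hence $\mathbb P(\mathcal C)=1-o(1)$.

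\textit{Step 5: The score-matching loss.}
The errors are supported in $\{t\le t_+,\ x\in t^\beta K_0\}$, where $|w^b|\le CL/(\hbar t)$. On this set both atoms are at distance at least $L/C$. Lemma~\ref{lem:laplace} and \eqref{eq:gap} then bound both reference densities by $C(\hbar t)^{-1}e^{-N/C}$. The total loss, in the original time variable, is at most
\[
\frac{CL^2}{\hbar^2}\int_0^2t^{-3}\exp\Big(-\frac{t^{2\beta-1}}{C\hbar}\Big)\dd t=o(1).
\]
Choosing $\hbar$ small enough gives both assertions.
\end{proof}

\end{document}
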